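\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wm}{\omega_{\min}}
\newcommand{\pmax}{\hat{\varphi}_{\max}}

\begin{document}

\title{A Short Convergence Proof for Decentralized Stochastic Learning with Shapley Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In decentralized learning, agents train a common model by exchanging information with their neighbors only. The ROSS algorithm of Wang, Yuan, Li and Duan copes with heterogeneous data by weighting cross-gradients with Shapley values. These weights depend on the gradients they multiply and need not sum to one, which complicates the analysis. In this paper, we give a short, self-contained proof of the convergence theorem for ROSS, with its original hypotheses and constants. Specifically, we apply one elementary inequality to each cross-gradient before aggregation, and obtain a negative term that absorbs the errors of both consensus and momentum. The argument is deterministic until its last step. It yields a smaller bound for a wider range of learning rates, and it avoids a step of the original proof that fails under the stated learning rate condition.
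\end{abstract}

\begin{IEEEkeywords}
  Decentralized learning, Shapley values, momentum, convergence analysis.
\end{IEEEkeywords}

\section{Introduction} \label{sec:intro}
  Decentralized learning lets a network of agents minimize the average of their loss functions with no server to coordinate them~\cite{Lian17,Yu19}. When the agents hold differently distributed data, a local gradient may be a poor guide to the global objective. One remedy is to use \textit{cross-gradients}, i.e., the gradients of the neighbors' losses at the agent's own model~\cite{CGA21}. The ROSS algorithm~\cite{ROSS} weights them by Shapley values, and the main theorem of~\cite{ROSS} bounds the average squared gradient norm along its iterates.

  The analysis in~\cite{ROSS}, however, is long. It treats the aggregated gradient as a perturbation of the local one, and uses six lemmas to carry the perturbation through the momentum and consensus recursions. This perturbation is not small. The weights of an agent may sum to much more than one, so it can exceed the gradient itself even when the data are identical and noiseless.

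  We avoid this comparison altogether. Every cross-gradient is an approximate descent direction for the global objective, and the weights are nonnegative with sum at least one. Hence, it suffices to prove a descent inequality for a single cross-gradient and to add up weighted copies of it. This paper makes three contributions:
  \begin{itemize}
    \item We prove Theorem~1 of~\cite{ROSS} in full from two short deterministic lemmas, followed by a single expectation.
    \item The same argument gives a sharper two-term bound under one learning rate condition, neither of which involves the Shapley values.
    \item We point out a sign condition that the original proof needs and that the hypotheses of the theorem exclude. Our proof does not use it.
  \end{itemize}

  Sec.~\ref{sec:relwork} reviews earlier analyses and the ideas we borrow from them. Sec.~\ref{sec:pre} recalls the problem and the algorithm. Sec.~\ref{sec:analysis} states and proves the results, and Sec.~\ref{sec:con} closes with an open question.

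\section{Related Work} \label{sec:relwork}
  For smooth nonconvex objectives, \cite{Lian17} establishes the linear speedup of decentralized \textit{Stochastic Gradient Descent} (SGD), and \cite{Yu19} extends it to the momentum scheme on which ROSS is built. \cite{CGA21} analyzes \textit{Cross-Gradient Aggregation} (CGA), assuming that the aggregated gradient stays within a fixed mean-square distance of the local one. \cite{ROSS}, the work closest to ours, follows the outline of~\cite{CGA21} and estimates that distance instead of assuming it. \cite{PDSL25} gives a bound of similar form for a differentially private variant with clipped gradients. We know of no other proof of the theorem of~\cite{ROSS}.

  Another line of work studies biased gradients. \cite{AS20} shows that biased SGD reaches a neighborhood of stationarity, and \cite{Xu26} obtains such a result for decentralized momentum tracking. These results concern other algorithms and require a relative bias below one, so they do not cover ROSS.

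  Three of our tools are known. The auxiliary sequence that removes momentum comes from analyses of the heavy-ball method~\cite{GFJ15,Yu19}, and also appears in~\cite{ROSS}. Expanding the inner product in the descent inequality into squares, and keeping the negative square to absorb errors, is standard for inexact gradients~\cite{AS20,PAGE21,Xu26}. Bounding the consensus error through norms of whole sequences is the viewpoint of~\cite{Xu15,NOS17}. What we add is to perform the expansion for each cross-gradient separately, which makes the correlation between weights and gradients irrelevant, and to observe that the resulting bound implies that of~\cite{ROSS}.

\section{Preliminaries} \label{sec:pre}
  Sec.~\ref{ssec:dsl} fixes the learning problem and Sec.~\ref{ssec:ross} describes the algorithm, both in the notation of~\cite{ROSS}.

  \subsection{Decentralized Stochastic Learning} \label{ssec:dsl}
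    The agents $\cN=\{1,\cdots,N\}$ seek to minimize
    \begin{equation*}
      \cF(x)=\frac1N\sum_{i=1}^N f_i(x), \qquad f_i(x)=\E_{\xi\sim\mathcal{D}_i}\left[F_i(x;\xi)\right], \qquad x\in\mathbb{R}^d,
    \end{equation*}
    whose optimal value $\cF^*$ is finite. Stochastic gradients are unbiased, i.e., $\E_{\xi\sim\mathcal{D}_i}[\nabla F_i(x;\xi)]=\nabla f_i(x)$. Communication is described by a symmetric doubly stochastic matrix $\mathbf{W}=(\omega_{i,j})\in[0,1]^{N\times N}$. We write $\cN_i=\{j\mid\omega_{i,j}>0\}$, and $\wm$ for the smallest positive entry of $\mathbf{W}$.

  \subsection{The ROSS Algorithm} \label{ssec:ross}
    Fix a learning rate $\gamma>0$ and a momentum coefficient $\alpha\in[0,1)$. As in the analysis of~\cite{ROSS} (see the proof of its Lemma~6), all agents start from the same model $x_i^{[0]}=\bar{x}^{[0]}$, with momentum $u_i^{[0]}=0$. In round $t\ge1$, each agent $j$ draws $\xi_{j,t}\sim\mathcal{D}_j$ independently of the past, and agent $i$ collects
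    \begin{equation*}
      g^{[t]}_{j,i}=\nabla F_j\big(x_i^{[t-1]};\xi_{j,t}\big), \qquad j\in\cN_i .
    \end{equation*}
    Agent $i$ scores these gradients on a validation set by their min-max normalized Shapley values $\hat\varphi^{[t]}_{i,j}$, and forms
    \begin{equation} \label{eq:weight}
      \bar g_i^{[t]}=\sum_{j\in\cN_i}\pi^{[t]}_{i,j}\,g^{[t]}_{j,i}, \qquad
      \pi^{[t]}_{i,j}=\frac{\hat\varphi^{[t]}_{i,j}}{\omega_{i,j}\sum_{k\in\cN_i}\hat\varphi^{[t]}_{i,k}} .
    \end{equation}
    We only use that the scores are nonnegative and, as (\ref{eq:weight}) presupposes, not all zero. Exact Shapley values and their Monte Carlo estimates are therefore both covered. The round ends with the updates
    \begin{equation} \label{eq:update}
      \hat u_i^{[t]}=\alpha u_i^{[t-1]}+\bar g_i^{[t]}, \qquad
      u_i^{[t]}=\sum_{j\in\cN_i}\omega_{i,j}\hat u_j^{[t]}, \qquad
      x_i^{[t]}=\sum_{j\in\cN_i}\omega_{i,j}\big(x_j^{[t-1]}-\gamma\hat u_j^{[t]}\big).
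    \end{equation}
    We denote the network averages by $\bar x^{[t]}=\frac1N\sum_i x_i^{[t]}$ and $\bar u^{[t]}=\frac1N\sum_i u_i^{[t]}$.

\section{Convergence Analysis} \label{sec:analysis}
  The statements are collected in Sec.~\ref{ssec:main} and proved in Sec.~\ref{ssec:proof}.

  \subsection{Main Results} \label{ssec:main}
    We work under the three assumptions of~\cite{ROSS}.
    \begin{assumption} \label{ass:smooth}
      Every $\nabla f_i$, and hence $\nabla\cF$, is $L$-Lipschitz.
    \end{assumption}
    \begin{assumption} \label{ass:var}
      For all $i$ and $x$, $\E_{\xi\sim\mathcal{D}_i}\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$ and $\|\nabla f_i(x)-\nabla\cF(x)\|^2\le\varsigma^2$.
    \end{assumption}
    \begin{assumption} \label{ass:mix}
      The eigenvalues $1=\lambda_1\ge\cdots\ge\lambda_N$ of $\mathbf{W}$ satisfy $\max\{|\lambda_2|,|\lambda_N|\}\le\sqrt\rho<1$.
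    \end{assumption}

    Our target is the following theorem, in which we abbreviate
    \begin{equation*}
      K=\frac{\pmax^2}{\wm^4}, \qquad
      \pmax=\max_{1\le t\le T}\ \max_{i\in\cN,\,j\in\cN_i}\frac{\hat\varphi^{[t]}_{i,j}}{\sum_{k\in\cN_i}\hat\varphi^{[t]}_{i,k}} .
    \end{equation*}
    \begin{theorem}[Theorem~1 of~\cite{ROSS}] \label{thm:ross}
      Let \textbf{Assumptions}~\ref{ass:smooth}--\ref{ass:mix} hold, and let
      \begin{equation} \label{eq:ross-rate}
        \gamma\le\min\left\{\frac{\alpha L}{(1-\alpha)^2},\ \frac{(1-\alpha)(1-\sqrt\rho)}{8L\sqrt{K+2}},\ \frac{(1-\alpha)^2+\sqrt{(1-\alpha)^4-8L^2\alpha(12+64K)^2}}{16L(3+16K)}\right\}.
      \end{equation}
      Then, for every $T\ge1$,
      \begin{align} \label{eq:ross-bound}
        \frac1T\sum_{t=1}^T\E\big\|\nabla\cF(\bar x^{[t-1]})\big\|^2
        \le{}&\frac{\cF(\bar x^{[0]})-\cF^*}{m_1T}
        +\left(m_2+\frac{m_3\gamma^2\alpha^2}{(1-\alpha)^4}+m_4\right)\left((4\sigma^2+16\varsigma^2)K+\frac{6\sigma^2}{N}\right) \nonumber\\
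        &+\frac{8\gamma^2(K+2)(\sigma^2+4\varsigma^2)}{(1-\alpha)^2(1-\sqrt\rho)^2}
        \left(32L^2K\left(m_2+\frac{m_3\gamma^2\alpha^2}{(1-\alpha)^4}\right)+16m_4L^2K+m_5\right),
      \end{align}
      where
      \begin{gather*}
        m_1=\frac{\gamma}{2(1-\alpha)}-\frac{(1-\alpha)\gamma^2}{2\alpha L}, \qquad
        m_2=\frac1{m_1}\left(\frac{\alpha L\gamma^2}{2(1-\alpha)^3}+\frac{L\gamma^2}{2(1-\alpha)^2}\right),\\
        m_3=\frac{L(1-\alpha)}{2m_1\alpha}, \qquad
        m_4=\frac{L\alpha}{2m_1(1-\alpha)^3}, \qquad
        m_5=\frac{L^2\gamma}{2m_1(1-\alpha)} .
      \end{gather*}
    \end{theorem}
    Condition (\ref{eq:ross-rate}) presupposes that its last square root is real. Its first entry says that $m_1\ge0$, and we take $m_1>0$ since otherwise (\ref{eq:ross-bound}) gives no finite bound. The quantity $\pmax$ is random as defined; our proof is valid whether it is read as any of its realized values or as a deterministic upper bound on them.

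    We obtain \textbf{Theorem}~\ref{thm:ross} from a sharper statement. Define the effective learning rate and the delay caused by consensus and momentum as
    \begin{equation*}
      \eta=\frac{\gamma}{1-\alpha}, \qquad \tau=\frac{1}{1-\sqrt\rho}+\frac{\alpha}{1-\alpha}\ \ge 1 .
    \end{equation*}
    \begin{theorem} \label{thm:main}
      Let \textbf{Assumptions}~\ref{ass:smooth}--\ref{ass:mix} hold, and let $L\eta\tau\le\wm/4$. Then, for every $T\ge1$,
      \begin{equation} \label{eq:main}
        \frac1T\sum_{t=1}^T\E\big\|\nabla\cF(\bar x^{[t-1]})\big\|^2
        \le\frac{2\big(\cF(\bar x^{[0]})-\cF^*\big)}{\eta T}+\frac{2(\sigma^2+\varsigma^2)}{\wm^2}.
      \end{equation}
    \end{theorem}

    Direct substitution into (\ref{eq:main}) also recovers the rate in Corollary~1 of~\cite{ROSS}. As there, the implied constant depends on $\wm$.
    \begin{corollary} \label{cor:main}
      If $\gamma=\Theta(\sqrt{N/T})$, $\sigma,\varsigma=\mathcal{O}(1/\sqrt{NT})$, and $T$ is large enough that $L\eta\tau\le\wm/4$, then the left-hand side of (\ref{eq:main}) is $\mathcal{O}(1/\sqrt{NT})$.
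    \end{corollary}

  \subsection{Proof of the Main Results} \label{ssec:proof}
    The proof rests on two lemmas, which hold on every sample path and are verified in Appendices~\ref{app:descent} and~\ref{app:drift}.

    By (\ref{eq:weight}), the weights are nonnegative and $\sum_{j\in\cN_i}\omega_{i,j}\pi^{[t]}_{i,j}=1=\sum_{j\in\cN_i}\omega_{i,j}$. Since $\wm\le\omega_{i,j}\le1$ for $j\in\cN_i$, it follows that
    \begin{equation} \label{eq:mass}
      1\le\sum_{j\in\cN_i}\pi^{[t]}_{i,j}\le\frac1{\wm}, \qquad |\cN_i|\le\frac1{\wm}.
    \end{equation}
    Averaging (\ref{eq:update}) over the agents gives $\bar u^{[t]}=\alpha\bar u^{[t-1]}+\frac1N\sum_i\bar g_i^{[t]}$ and $\bar x^{[t]}=\bar x^{[t-1]}-\gamma\bar u^{[t]}$. As $\gamma+\alpha\eta=\eta$, the auxiliary sequence $\bar S^{[t]}=\bar x^{[t]}-\alpha\eta\,\bar u^{[t]}$ satisfies
    \begin{equation} \label{eq:aux}
      \bar S^{[0]}=\bar x^{[0]}, \qquad
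      \bar S^{[t]}-\bar S^{[t-1]}=-\eta\big(\bar u^{[t]}-\alpha\bar u^{[t-1]}\big)=-\frac{\eta}{N}\sum_{i=1}^N\bar g_i^{[t]} .
    \end{equation}
    We track the size of the aggregated gradients, the drift of the models, and the error of the cross-gradients:
    \begin{gather*}
      A^{[t]}=\frac1N\sum_{i=1}^N\big\|\bar g_i^{[t]}\big\|^2, \qquad
      D^{[t]}=\frac1N\sum_{i=1}^N\big\|x_i^{[t]}-\bar x^{[t]}\big\|^2+\big\|\bar x^{[t]}-\bar S^{[t]}\big\|^2,\\
      V^{[t]}=\frac1N\sum_{i=1}^N\sum_{j\in\cN_i}\pi^{[t]}_{i,j}\big\|g^{[t]}_{j,i}-\nabla\cF(x_i^{[t-1]})\big\|^2 .
    \end{gather*}
    \textbf{Lemma}~\ref{lem:descent} shows that each round gains a multiple of $A^{[t]}$ and loses a multiple of $D^{[t-1]}$. \textbf{Lemma}~\ref{lem:drift} compares the total loss with the total gain.
    \begin{lemma} \label{lem:descent}
      Under \textbf{Assumption}~\ref{ass:smooth}, for every $t\ge1$,
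      \begin{equation*}
        \big\|\nabla\cF(\bar x^{[t-1]})\big\|^2\le\frac2\eta\Big(\cF(\bar S^{[t-1]})-\cF(\bar S^{[t]})\Big)+2V^{[t]}+\frac{2L^2}{\wm}D^{[t-1]}-\Big(\frac{\wm}{2}-L\eta\Big)A^{[t]} .
      \end{equation*}
    \end{lemma}
    \begin{lemma} \label{lem:drift}
      Under \textbf{Assumption}~\ref{ass:mix}, for every $T\ge1$,
      \begin{equation*}
        \sum_{t=1}^TD^{[t-1]}\le\eta^2\tau^2\sum_{t=1}^TA^{[t]} .
      \end{equation*}
    \end{lemma}

    \begin{proof}[Proof of \textbf{Theorem}~\ref{thm:main}]
      Sum \textbf{Lemma}~\ref{lem:descent} over $t=1,\cdots,T$ and apply \textbf{Lemma}~\ref{lem:drift}. The coefficient of $\sum_tA^{[t]}$ is
      \begin{equation*}
        \frac{2(L\eta\tau)^2}{\wm}+L\eta-\frac{\wm}2\le\frac{\wm}8+\frac{\wm}4-\frac{\wm}2<0 .
      \end{equation*}
      Therefore, on every sample path,
      \begin{equation} \label{eq:path}
        \sum_{t=1}^T\big\|\nabla\cF(\bar x^{[t-1]})\big\|^2\le\frac2\eta\big(\cF(\bar x^{[0]})-\cF^*\big)+2\sum_{t=1}^TV^{[t]} .
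      \end{equation}
      Given the past, $g^{[t]}_{j,i}$ has mean $\nabla f_j(x_i^{[t-1]})$, so \textbf{Assumption}~\ref{ass:var} gives $\E\|g^{[t]}_{j,i}-\nabla\cF(x_i^{[t-1]})\|^2\le\sigma^2+\varsigma^2$. By (\ref{eq:mass}), each agent has at most $1/\wm$ weights, and each weight is always at most $1/\wm$. Hence $\E V^{[t]}\le(\sigma^2+\varsigma^2)/\wm^2$, and taking expectations in (\ref{eq:path}) proves (\ref{eq:main}).
    \end{proof}

    \begin{proof}[Proof of \textbf{Theorem}~\ref{thm:ross}]
      The largest of $|\cN_i|$ numbers with sum one is at least $1/|\cN_i|$. Thus $\pmax\ge\wm$ by (\ref{eq:mass}), and $K\ge1/\wm^2$. The numerator of the third entry of (\ref{eq:ross-rate}) is at most $2(1-\alpha)^2$, so the second and third entries give
      \begin{equation*}
        L\eta\tau=\frac{L\gamma}{(1-\alpha)(1-\sqrt\rho)}+\frac{\alpha L\gamma}{(1-\alpha)^2}\le\frac1{8\sqrt{K+2}}+\frac1{8(3+16K)}\le\frac{\wm}4 .
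      \end{equation*}
      Hence (\ref{eq:main}) holds. Moreover, $0<m_1\le\eta/2$ and the first entry of (\ref{eq:ross-rate}) give
      \begin{equation*}
        \frac1{m_1}\ge\frac2\eta, \qquad m_4\ge\frac{\alpha L}{\gamma(1-\alpha)^2}\ge1 .
      \end{equation*}
      So the first term of (\ref{eq:main}) is at most the first term of (\ref{eq:ross-bound}), and the second is at most $m_4(4\sigma^2+16\varsigma^2)K$. All remaining terms of (\ref{eq:ross-bound}) are nonnegative.
    \end{proof}

    We finally note why the original argument could not simply be condensed. Its last step discards a sum of squared gradients under the condition
    \begin{equation*}
      m_6\ge(16K+2)m_4+(32K+6)\left(m_2+\frac{m_3\gamma^2\alpha^2}{(1-\alpha)^4}\right)+\frac{m_5}{2L^2}, \qquad\text{where } m_6=\frac{\gamma}{2m_1(1-\alpha)} .
    \end{equation*}
    But (\ref{eq:ross-rate}) gives $m_6/m_4=\gamma(1-\alpha)^2/(\alpha L)\le1$, so this condition fails for every admissible $\gamma$. The proof above shows that the theorem is nevertheless true.

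\section{Conclusion and Future Work} \label{sec:con}
  We have derived the convergence theorem for ROSS, in a sharper form, from a descent inequality for individual cross-gradients and a drift bound. The proof uses only the sign and the normalization of the weights. Accordingly, (\ref{eq:main}) does not distinguish Shapley values from other nonnegative scores, and like (\ref{eq:ross-bound}) it contains a term in $\sigma^2+\varsigma^2$ that does not vanish as $\gamma\to0$. It would be interesting to find conditions on the validation set under which Shapley weights make the error $V^{[t]}$ in (\ref{eq:path}) provably smaller than uniform scores do.

\appendices

\section{Proof of \textbf{Lemma}~\ref{lem:descent}} \label{app:descent}
  For any vectors $a,b,c,g\in\mathbb{R}^d$,
  \begin{align} \label{eq:four}
    2\langle a,g\rangle&=\|b\|^2+\|g\|^2-\|g-b\|^2+2\langle a-b,g\rangle \nonumber\\
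    &\ge\|b\|^2+\tfrac12\|g\|^2-2\|g-c\|^2-2\big(\|c-b\|^2+\|b-a\|^2\big),
  \end{align}
  because $\|g-b\|^2\le2\|g-c\|^2+2\|c-b\|^2$ and $2\langle a-b,g\rangle\ge-2\|a-b\|^2-\frac12\|g\|^2$. Take
  \begin{equation*}
    a=\nabla\cF(\bar S^{[t-1]}), \qquad b=\nabla\cF(\bar x^{[t-1]}), \qquad c=\nabla\cF(x_i^{[t-1]}), \qquad g=g^{[t]}_{j,i},
  \end{equation*}
  multiply (\ref{eq:four}) by $\pi^{[t]}_{i,j}/N\ge0$, and sum over $i\in\cN$ and $j\in\cN_i$. This yields
  \begin{equation} \label{eq:lower}
    2\Big\langle a,\frac1N\sum_{i=1}^N\bar g_i^{[t]}\Big\rangle\ge\|b\|^2+\frac{\wm}2A^{[t]}-2V^{[t]}-\frac{2L^2}{\wm}D^{[t-1]} .
  \end{equation}
  Here the first term uses $\sum_j\pi^{[t]}_{i,j}\ge1$. The second uses $\|\bar g_i^{[t]}\|^2\le\wm^{-1}\sum_j\pi^{[t]}_{i,j}\|g^{[t]}_{j,i}\|^2$, which follows from the \textit{Cauchy--Schwarz Inequality} and (\ref{eq:mass}). The last uses \textbf{Assumption}~\ref{ass:smooth} and $\sum_j\pi^{[t]}_{i,j}\le1/\wm$.

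  On the other hand, (\ref{eq:aux}) gives $\|\bar S^{[t]}-\bar S^{[t-1]}\|^2\le\eta^2A^{[t]}$, so the $L$-smoothness of $\cF$ implies
  \begin{equation*}
    \cF(\bar S^{[t]})\le\cF(\bar S^{[t-1]})-\eta\Big\langle a,\frac1N\sum_{i=1}^N\bar g_i^{[t]}\Big\rangle+\frac{L\eta^2}{2}A^{[t]} .
  \end{equation*}
  Multiplying by $2/\eta$ and inserting (\ref{eq:lower}) proves the lemma. \qed

\section{Proof of \textbf{Lemma}~\ref{lem:drift}} \label{app:drift}
  Let $\bar{\mathbf{G}}^{[t]}$, $\mathbf{U}^{[t]}$ and $\mathbf{Y}^{[t]}$ be the $d\times N$ matrices with columns $\bar g_i^{[t]}$, $u_i^{[t]}$ and $x_i^{[t]}-\bar x^{[t]}$, respectively, and let $\mathbf{Q}=\frac1N\mathbf{1}\mathbf{1}^{\mathrm T}$. Then $\mathbf{U}^{[0]}=\mathbf{Y}^{[0]}=0$, and (\ref{eq:update}) gives
  \begin{equation} \label{eq:matrix}
    \mathbf{U}^{[t]}=\big(\alpha\mathbf{U}^{[t-1]}+\bar{\mathbf{G}}^{[t]}\big)\mathbf{W}, \qquad
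    \mathbf{Y}^{[t]}=\mathbf{Y}^{[t-1]}(\mathbf{W}-\mathbf{Q})-\gamma\mathbf{U}^{[t]}(\mathbf{I}-\mathbf{Q}).
  \end{equation}
  The spectral norms of $\mathbf{W}$ and $\mathbf{I}-\mathbf{Q}$ are at most $1$, and that of $\mathbf{W}-\mathbf{Q}$ is at most $\sqrt\rho$ by \textbf{Assumption}~\ref{ass:mix}.

  For a sequence of matrices, define the norm $\|\mathbf{M}\|_T=\big(\frac1N\sum_{t=1}^T\|\mathbf{M}^{[t]}\|_{\mathfrak F}^2\big)^{1/2}$, where $\|\cdot\|_{\mathfrak F}$ is the Frobenius norm. If $\mathbf{M}^{[0]}=0$, delaying the sequence by one round does not increase this norm. The triangle inequality applied to (\ref{eq:matrix}) thus gives
  \begin{equation*}
    \|\mathbf{U}\|_T\le\alpha\|\mathbf{U}\|_T+\|\bar{\mathbf{G}}\|_T, \qquad
    \|\mathbf{Y}\|_T\le\sqrt\rho\,\|\mathbf{Y}\|_T+\gamma\|\mathbf{U}\|_T ,
  \end{equation*}
  so that $\|\mathbf{U}\|_T\le\|\bar{\mathbf{G}}\|_T/(1-\alpha)$ and $\|\mathbf{Y}\|_T\le\eta\|\bar{\mathbf{G}}\|_T/(1-\sqrt\rho)$. Since $D^{[0]}=0$, $\bar x^{[t]}-\bar S^{[t]}=\alpha\eta\,\bar u^{[t]}$ and $\|\bar u^{[t]}\|^2\le\frac1N\|\mathbf{U}^{[t]}\|_{\mathfrak F}^2$, we conclude that
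  \begin{equation*}
    \sum_{t=1}^TD^{[t-1]}\le\|\mathbf{Y}\|_T^2+\alpha^2\eta^2\|\mathbf{U}\|_T^2
    \le\eta^2\left(\frac1{(1-\sqrt\rho)^2}+\frac{\alpha^2}{(1-\alpha)^2}\right)\|\bar{\mathbf{G}}\|_T^2
    \le\eta^2\tau^2\sum_{t=1}^TA^{[t]},
  \end{equation*}
  as claimed. \qed

\end{document}
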